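# Preference Banzhaf without Matrices: A Short Proof of Convergence from Gradient Signs

Claude

*Autonomous unpublished manuscript*

## Abstract

The Preference Banzhaf value averages a feature's marginal contribution over random coalitions that each feature joins with its own probability. It solves a linear regression, and the regression on sampled masks converges to it. The usual proofs of such convergence control a random Gram matrix, its inverse, and a random response vector. We give a proof that needs none of these steps. Draw a small box around the true value. One scalar estimate shows that each partial derivative of the sample loss points outward at each corner, and this traps the minimizer in the box. The proof is self-contained, has an explicit constant, and improves the stated sample size by a factor of at least the number of features.

## 1 Introduction

Game-theoretic attribution scores a feature by an average over exponentially many coalitions. In practice, this average is often replaced by a least squares fit to sampled coalitions. Two facts justify the replacement: the population fit equals the desired value, and the sample fit is close to the population fit.

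[1] states both facts for the Preference Banzhaf value $\psi$, in which each of $d$ features is kept with its own probability $w_i$. Its Theorems 1 and 2 identify $\psi$ with the population regression coefficients. Its Theorem 3 asserts that the sample coefficients are within $\epsilon$ of $\psi$, with probability at least $1-\delta$, when the sample size is

$$n=\Omega\big(\epsilon^{-2}M^2\nu^2d^3\gamma^4\log(4/\delta)\big).\tag{1}$$

Here $M$ is a constant bounding the payoffs, $\nu^2=\max_i w_i(1-w_i)$, and $\gamma^2=\sum_i 1/(w_i(1-w_i))$. The convergence theorem carries the difficulty, and it is our main subject.

The argument in [1] writes the estimator as $\Sigma_n^{-1}\Gamma_n$ and estimates each factor. We only ask on which side of a few hyperplanes the estimator lies. The signs of finitely many scalar sums answer this question. The contributions are:

- We prove the convergence theorem from convexity, Markov's inequality, a union bound, and the inequality $e^x\le 1+x+x^2$ on $[-1,1]$. The one identity needed also gives Theorems 1 and 2.
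- We remove the factor $\nu^2\gamma^2\ge d$ from (1) and bound the error of each feature separately.
- We show that the same proof covers the sample regression with an intercept.

## 2 Related Work

### 2.1 Convergence of Regression-Based Explanations

[2] analyzes LIME by concentrating the entries of the Gram matrix and controlling its inverse with Weyl's inequality. [3] and GLIME [4] use the matrix Hoeffding inequality. [1] follows [4] and refers to it for the step that combines the estimates. [5] treats $w_i=1/2$ with randomized numerical linear algebra, and the recent analysis of probabilistic values in [6] also uses concentration of the Gram matrix.

For general least squares, [7] combines matrix and vector tail inequalities. [8, Lemma 4.1] gives a more elementary route that starts from entrywise deviations. It still converts them into an operator norm bound and a lower bound on an eigenvalue.

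All the finite-sample proofs we know for this estimator first show that the sampled design is well conditioned and then propagate a second error through its inverse. The proof below has no conditioning or propagation step. Uniqueness of the estimator comes out as a consequence.

Its ingredients are classical. Locating an estimator between two points where the score has opposite signs goes back at least to [9]. Opposite signs on opposite faces of a box form the hypothesis of the Poincaré–Miranda theorem [10]. We need only its easy case for the gradient of a convex quadratic, which we prove. The closest work in spirit is [11], which traps a convex minimizer using uniform control of the loss on a ball. Derivative signs are used for box localization in optimization in [12]. Our scalar estimate is the standard Bernstein–Chernoff calculation [13, Chapter 2]. What we add is the observation that, for independent masks, the corners of a suitably scaled box reduce the whole theorem to this one calculation.

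### 2.2 Banzhaf Values as Regression Coefficients

The population statements predate [1]. [14] treats uniform weights, [15, 16] solve the least squares problem for product measures, and [17] identifies the coefficients as Banzhaf indices with player-specific probabilities. [18] verifies the uniform case by differentiating the loss.

Our proof of Theorems 1 and 2 compresses these arguments, especially [17, Proposition 3], and needs neither an orthonormal basis nor an expansion of the square. The covariance formula it uses is standard in biased Fourier analysis [19, Section 8.4]. We claim no new idea for these two theorems.

## 3 Method

### 3.1 Definition

Let $N=\{1,\dots,d\}$, let $v:2^N\to\mathbb R$ be any value function, and fix $w_i\in(0,1)$. The endpoints are excluded because they leave a regression coefficient undetermined and make $\gamma$ infinite. Draw independent masks $m_i\sim\mathrm{Ber}(w_i)$ and put

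$$z_i=m_i-w_i,\qquad y=v(\{i:m_i=1\}),\qquad \sigma_i^2=E[z_i^2]=w_i(1-w_i).$$

Thus $\nu^2=\max_i\sigma_i^2$, which is written $v^2$ in [1], and $\gamma^2=\sum_i\sigma_i^{-2}$. The Preference Banzhaf value of feature $i$ is

$$\begin{aligned}\psi_i&=\sum_{S\subseteq N\setminus i}\ \prod_{j\in S}w_j\prod_{j\in N\setminus(S\cup i)}(1-w_j)\,\big[v(S\cup i)-v(S)\big]\\&=E[y\mid m_i=1]-E[y\mid m_i=0].\end{aligned}\tag{2}$$

### 3.2 The Population Regression

**Theorem 1. Regression without Intercept.** *The unique minimizer of $E[(y-\beta^Tz)^2]$ is $\beta=\psi$.*

**Theorem 2. Regression with Intercept.** *The unique minimizer of $E[(y-\beta_0-\beta^Tz)^2]$ is $(\beta_0,\beta)=(E[y],\psi)$.*

Both follow from the identity

$$E\big[z_i(\beta_0+\beta^Tz-y)\big]=\sigma_i^2(\beta_i-\psi_i),\tag{3}$$

proved in Appendix A.1. It says that the $i$-th partial derivative of the population loss has the sign of $\beta_i-\psi_i$, whatever the other coefficients are.

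### 3.3 Convergence of the Sample Regression

Given independent copies $(z^{(k)},y^{(k)})$ of $(z,y)$, define

$$L_n(\beta)=\sum_{k=1}^n\big(\beta^Tz^{(k)}-y^{(k)}\big)^2.$$

**Theorem 3. Convergence with an Explicit Sample Size.** *Let $\epsilon>0$, $0<\delta<1$, and $M\ge\max\{\epsilon,\max_S|v(S)|\}$. Suppose that*

$$n\ge 64\,\epsilon^{-2}M^2d^3\gamma^2\log(4/\delta).\tag{4}$$

*Then, with probability at least $1-\delta$, the loss $L_n$ has a unique minimizer $\beta_n$, and*

$$|\beta_{n,i}-\psi_i|<\frac{\epsilon}{\gamma\sigma_i}\quad\text{for every } i.$$

*On this event, $\|\beta_n-\psi\|_2<\epsilon$.*

Since $\nu^2\gamma^2=\sum_i\nu^2/\sigma_i^2\ge d$, this implies the guarantee (1). The complete proof is Appendix A.2.

Two points about the statement in [1] need a comment. Its printed "$\le 1-\delta$" is a misprint for "$\ge 1-\delta$". It also leaves the constant $M$ unspecified. For accuracies $\epsilon\le\max_S|v(S)|$, we may take $M=\max_S|v(S)|$. Appendix B.3 shows that (1) is false with that choice if $\epsilon$ may be arbitrarily large, so a condition such as $M\ge\epsilon$ is unavoidable.

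## 4 Conclusion

One identity accounts for all three theorems. Setting it to zero identifies the population solution. Evaluating it at the corners of a box gives sign conditions that survive sampling and confine the sample solution.

## 5 Limitations and Future Directions

We do not claim that the dependence on $d$ is optimal. Appendix B.2 lowers $d^3$ to $d^2$, and matrix methods can give finer bounds that depend on the regression residual [5, 7]. The proof also relies on independent mask coordinates, which make the right side of (3) depend on one coefficient only. It would be interesting to find an equally short argument for the dependent masks of KernelSHAP.

## References

[1] Anonymous. Preference Banzhaf: A game-theoretic index with feature-wise probabilities. Submitted to NeurIPS, 2025.

[2] D. Garreau and U. von Luxburg. Explaining the explainer: A first theoretical analysis of LIME. arXiv:2001.03447, 2020.

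[3] D. Garreau and D. Mardaoui. What does LIME really see in images? arXiv:2102.06307, 2021.

[4] Z. Tan, Y. Tian, and J. Li. GLIME: General, stable and local LIME explanation. *NeurIPS*, 2023.

[5] Y. Liu, R. T. Witter, F. Korn, T. Alrashed, D. Paparas, C. Musco, and J. Freire. Kernel Banzhaf: A fast and robust estimator for Banzhaf values. arXiv:2410.08336, 2024.

[6] Z. Liu, K. Lee, Y. Zhang, and W. Tang. First-order efficiency for probabilistic value estimation via a statistical viewpoint. arXiv:2605.02827, 2026.

[7] D. Hsu, S. M. Kakade, and T. Zhang. Random design analysis of ridge regression. arXiv:1106.2363, 2011.

[8] A. K. Kuchibhotla, L. D. Brown, A. Buja, E. I. George, and L. Zhao. Valid post-selection inference in assumption-lean linear regression. arXiv:1806.04119, 2018.

[9] H. Cramér. *Mathematical Methods of Statistics*. Princeton University Press, 1946.

[10] C. Miranda. Un'osservazione su un teorema di Brouwer. *Bollettino dell'Unione Matematica Italiana*, 1940.

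[11] N. L. Hjort and D. Pollard. Asymptotics for minimisers of convex processes. Preprint, 1993. arXiv:1107.3806.

[12] A. Anikin, A. Gornov, T. Zarodnyuk, and A. Gasnikov. Greedy sign-based box splitting: Exact solvable classes, sharp thresholds and order-oracle complexity. arXiv:2609.37444, 2026.

[13] S. Boucheron, G. Lugosi, and P. Massart. *Concentration Inequalities*. Oxford University Press, 2013.

[14] P. L. Hammer and R. Holzman. Approximations of pseudo-Boolean functions; applications to game theory. *Zeitschrift für Operations Research*, 36:3–21, 1992.

[15] G. Ding, R. Lax, J. Chen, and P. Chen. Formulas for approximating pseudo-Boolean random variables. *Discrete Applied Mathematics*, 156:1581–1597, 2008.

[16] G. Ding, R. Lax, J. Chen, P. Chen, and B. Marx. Transforms of pseudo-Boolean random variables. *Discrete Applied Mathematics*, 158:13–24, 2010.

[17] J.-L. Marichal and P. Mathonet. Weighted Banzhaf power and interaction indexes through weighted approximations of games. arXiv:1001.3052, 2010.

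[18] I. Covert, S. Lundberg, and S.-I. Lee. Explaining by removing: A unified framework for model explanation. arXiv:2011.14878, 2020.

[19] R. O'Donnell. *Analysis of Boolean Functions*. Cambridge University Press, 2014.

## A Proofs

### A.1 Proof for Theorems 1 and 2

The variable $z_i$ equals $1-w_i$ with probability $w_i$ and $-w_i$ otherwise. Hence, for any function $g$ of the masks,

$$E[z_ig]=\sigma_i^2\big(E[g\mid m_i=1]-E[g\mid m_i=0]\big).$$

For $g=\beta_0+\beta^Tz-y$, the difference in parentheses is $\beta_i-\psi_i$, by independence and (2). This proves (3).

Both losses are convex, so their minimizers are their stationary points. By (3), the derivative in $\beta_i$ vanishes exactly when $\beta_i=\psi_i$. If there is an intercept, the derivative in $\beta_0$ is $2(\beta_0-E[y])$. ∎

### A.2 Proof for Theorem 3

Put $t_i=\epsilon/(\gamma\sigma_i)$, so that $\sum_it_i^2=\epsilon^2$, and consider the box

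$$K=\prod_{i=1}^d[\psi_i-t_i,\ \psi_i+t_i].$$

**The derivatives point outward at the corners.** Fix a corner $c$ and an index $i$, and let $s=\operatorname{sign}(c_i-\psi_i)$. Since $|\psi_j|\le 2M$ and $t_j\le\epsilon\le M$, we have $|c_j|\le3M$ for all $j$. Therefore $|c^Tz-y|\le B:=4Md$. Set

$$X=\frac{s\,z_i(c^Tz-y)}{B},\qquad\lambda=\frac{t_i}{2B}\le1.$$

Then $|X|\le|z_i|\le1$, so $E[X^2]\le\sigma_i^2$, while (3) gives $E[X]=2\lambda\sigma_i^2$. Also, $s\,\partial_iL_n(c)$ is $2B$ times a sum of $n$ independent copies of $X$. Markov's inequality and $e^x\le1+x+x^2$ for $|x|\le1$ give

$$P\big(s\,\partial_iL_n(c)\le0\big)\le\big(E[e^{-\lambda X}]\big)^n\le(1-\lambda^2\sigma_i^2)^n\le\exp\Big(-\frac{n\epsilon^2}{4B^2\gamma^2}\Big).\tag{5}$$

By (4), this is at most $(\delta/4)^d$. There are $d2^d\le4^d$ pairs $(c,i)$. So, with probability at least $1-\delta$, we have $s\,\partial_iL_n(c)>0$ for all of them. Assume this event.

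**The minimizer is trapped.** The function $\partial_iL_n$ is affine, and each face of $K$ is the convex hull of its corners. Thus $\partial_iL_n$ is positive on the whole face $\beta_i=\psi_i+t_i$ and negative on the opposite face. From any boundary point, a small step along one coordinate stays in $K$ and decreases $L_n$. The minimum over $K$ is therefore attained at an interior point, which is a global minimizer by convexity.

If there were a second minimizer, the affine gradient would vanish on the line through the two. That line meets the boundary of $K$, where the gradient is nonzero. So the minimizer is unique and lies in the interior of $K$. ∎

## B Remarks on Theorem 3

Nothing in this appendix is needed for the proofs above.

### B.1 Intercept and Uncentered Masks

Add a coordinate $z_0=1$, with $\sigma_0=1$ and $\psi_0=E[y]$. Appendix A.2 uses only (3) and the facts $|z_i|\le1$, $E[z_i^2]=\sigma_i^2$, $|y|\le M$, and $|\psi_i|\le2M$. All of these hold for $i=0$ as well.

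Theorem 3 therefore holds for regression with an intercept, with $d+1$ and $\gamma^2+1$ in place of $d$ and $\gamma^2$. Regressing on $m=z+w$ changes only the fitted intercept, so the slopes obtained from raw masks satisfy the same bound.

### B.2 A Smaller Power of $d$

The appendix of [1] ends with a different threshold from (1). It is a maximum of three terms, one of which is

$$n_2=32\epsilon^{-2}M^2d^2\gamma^2\log(4d/\delta).$$

With $M$ as in Theorem 3, the condition $n\ge n_2$ alone suffices.

Indeed, independence gives $E[z_i^2z_jz_k]=0$ for $j\ne k$, so

$$E[z_i^2(c^Tz)^2]\le\sigma_i^2\|c\|_2^2\le9M^2d\,\sigma_i^2.$$

The triangle inequality in $L^2$ yields $E[X^2]\le\sigma_i^2(3M\sqrt d+M)^2/B^2\le\sigma_i^2/d$. Now use $d\lambda\le1$ in place of $\lambda$ in (5). We get $E[e^{-d\lambda X}]\le1-d\lambda^2\sigma_i^2$, so the total failure probability is at most

$$d2^d\exp\Big(-\frac{n\epsilon^2}{64M^2d\gamma^2}\Big).$$

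In particular, $d^3$ can be replaced by $d^2$ in (4).

If $n\ge n_2$ and $d\ge2$, this probability is at most $d^{1-d/2}\delta^{d/2}\le\delta$. If $d=1$, then $y=E[y]+\psi_1z_1$, so we may take $B=2M$ in (5). For $n\ge n_2$, the failure probability is then at most $2(\delta/4)^2\le\delta$.

### B.3 Extreme Probabilities

**The condition on $M$.** Take $d=1$, $v(\emptyset)=0$, $v(\{1\})=1$, and $w_1=1-p$ with $0<p<1/2$. Then $\psi_1=1$. With $M=1$ and $\epsilon=1/(2p)$,

$$\epsilon^{-2}M^2\nu^2\gamma^4=\frac{4p}{1-p}\longrightarrow0\qquad(p\to0).$$

Any fixed $n$ and $\delta$ thus satisfy (1) for small $p$, whatever its absolute constant. Yet, with probability $(1-p)^n\to1$, every sampled mask equals $1$. In that case $\beta_n=1/p$, and the error is $1/p-1>\epsilon$.

**The matrix estimate in [1].** Equation (18) of [1] claims

$$P(\|\Sigma_n-\Sigma\|_2\ge t)\le2d\exp\big(-nt^2/(8\nu^2)\big)$$

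for the normalized Gram matrix $\Sigma_n$ and its mean $\Sigma$. This uses a variance where Hoeffding's inequality requires an almost sure bound. For $d=n=1$, $t=1/2$, and small $w_1$, the left side equals $w_1$, while the right side is at most $2e^{-1/(32w_1)}<w_1$. The proof in Appendix A.2 avoids this step, so it also closes that gap.
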